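\documentclass[preprint,authoryear,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\def\R{\mathbb{R}}
\DeclareMathOperator{\sdim}{sdim}
\DeclareMathOperator{\conv}{conv}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\begin{document}

\begin{frontmatter}
\title{\bf Equal Weights for Equivalent Players\\ away from Unanimity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A simple game of dimension $d$ is an intersection of $d$ weighted games. \cite{OS17} pointed out that these games may be forced to give different weights to equivalent players. We ask which coalitions are responsible for this. We prove that $d$ weighted games with equal weights inside each equivalence class always decide correctly every coalition that contains at least $d-1$ players, and omits at least $d-1$ players, of each class. The new weights are trimmed means of the old ones. The margin $d-1$ is optimal for every $d\ge2$: with margin $d-2$ there is a complete game for which no number of such games suffices. If the number of classes is bounded, a margin of order $\sqrt d$ guarantees that some number suffices, and this order is optimal. With no margin, equal weights are either impossible or free of cost for games with two classes, whereas in general a single pair of equivalent players can raise the number of games from two to exponentially many.
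\end{abstract}

\begin{keyword}
simple game \sep complete simple game \sep dimension \sep equivalent players \sep trimmed mean \sep discrepancy
\end{keyword}
\end{frontmatter}

\section{Introduction}

Many voting rules are written as a list of weighted majority conditions, all of which must be met. Every simple game can be written in this way, and the length of the shortest list is its \emph{dimension} \citep{TZ93,TZ99}. One would expect the list to treat interchangeable voters alike. For a single condition this can be arranged by averaging the weights over each class of equivalent players. Equal weights also cost nothing for the $\alpha$-roughly weighted representations of complete games studied by \cite{FK14}.

For lists of two or more conditions this expectation is wrong. \citet[Section~4]{OS17} gave a game of dimension~2, which came out of a discussion with Zwicker, that has no representation with equal weights for equivalent players. They concluded that there was a gap in a lower bound of \cite{FP08} for conjunctive hierarchical games, where only such representations had been considered. Later \citet[Lemma~3.1]{K21} showed that the weights can always be made equal in \emph{one} prescribed class, using up to one weighted game for each maximal losing coalition.

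These results do not say how far the failure extends. On which coalitions can unequal weights achieve something that equal weights cannot? To our knowledge this has not been asked before. We show that the failure is confined to votes in which some class is nearly unanimous, and we determine how nearly.

Call a coalition \emph{$r$-central} if it contains at least $r$ players and omits at least $r$ players of every class. Take any representation of a game by $d$ weighted games. In each of them and in each class, discard the $d-1$ largest and the $d-1$ smallest weights, and give every member of the class the mean of the remaining ones. Theorem~\ref{main} says that, after an explicit change of the quotas, the new games decide all $(d-1)$-central coalitions correctly. The margin depends neither on the number of classes nor on their sizes, and completeness is not assumed. If some classes are too small to be trimmed, their weights can be left alone, and no condition is then imposed on them.

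The margin is exact: by Theorem~\ref{sharp}, the $(d-2)$-central coalitions of a complete game of dimension $d$ may admit no description with equal weights, of any length. These examples need a growing number of classes. For games with at most $m$ classes, where $m\ge2$ is fixed, the least margin that guarantees the existence of such a description has order $\sqrt d$ (Theorem~\ref{bounded}).

Section~4 deals with representations that must be correct on all coalitions. With two classes, equal weights cost nothing whenever they are possible (Theorem~\ref{two}). They also cost nothing for conjunctive hierarchical games without veto or dummy players, so the restriction made by Freixas and Puente was harmless for those games (Theorem~\ref{conj}). In general, however, their cost can be finite and yet exponential, even for complete games of dimension~2 (Theorem~\ref{twins}).

Our tools come from discrepancy theory. We round a vertex of a polytope, in the tradition of \cite{BF81}, and we use the theorem of \cite{S85} and the Hadamard examples that show it to be tight. Arguments of these two kinds give linear and square-root bounds in fair division among groups \citep{SS19,MS22}. Large classes of equivalent players were recently studied by \cite{EH26}, who derive approximate weightedness from completeness of the desirability relation on coalitions.

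\section{Preliminaries}

\noindent\textbf{Simple Games and Their Dimension.}
\medskip

We write $[n]=\{1,\ldots,n\}$. A \emph{simple game} $G=(P,W)$ has a finite set of players $P$ and a family $W\subseteq 2^P$ of \emph{winning} coalitions, closed under taking supersets. The other coalitions are \emph{losing}. For a function $w$ on $P$ put $w(X)=\sum_{c\in X}w(c)$. If $w\ge0$ and $q\in\R$, the \emph{weighted game} $[q;w]$ is the game in which $X$ wins exactly when $w(X)\ge q$. (Allowing $q\le0$ only adds the game in which every coalition wins.) A coalition wins in the \emph{intersection} $G_1\wedge\cdots\wedge G_d$ if it wins in every $G_j$. The least $d\ge1$ such that $G$ is an intersection of $d$ weighted games is denoted $\dim(G)$.

A player $c$ is \emph{at least as desirable} as $c'$ if every winning coalition that contains $c'$ and not $c$ stays winning when $c$ replaces $c'$. The game is \emph{complete} if any two players are comparable. Two players are \emph{equivalent} if each is at least as desirable as the other. We denote the equivalence classes by $P_1,\ldots,P_m$ and put $n_i=|P_i|$. The \emph{model} of a coalition $X$ is the vector
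\[
x(X)=(|X\cap P_1|,\ldots,|X\cap P_m|).
\]
Coalitions with the same model have the same status, so we speak of winning and losing models.
\medskip

\noindent\textbf{Symmetric Representations.}
\medskip

A weighted game on $P$ is \emph{symmetric} (with respect to $G$) if it is given by weights that are constant on each $P_i$.

\begin{definition}
Let $r\ge0$ be an integer. A model $x$, and any coalition with this model, is \emph{$r$-central} if $r\le x_i\le n_i-r$ for all $i$. By $\sdim_r(G)$ we denote the least positive number of symmetric weighted games whose intersection agrees with $G$ on all $r$-central coalitions. If there are no such games, $\sdim_r(G)=\infty$.
\end{definition}

Thus $\sdim_0(G)\ge\dim(G)$, and $\sdim_r(G)$ does not increase with $r$. The example of O'Dwyer and Slinko rests on a failure of convexity, and this is the only possible obstruction to finiteness.

\begin{lemma}\label{convex}
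$\sdim_r(G)$ is finite if and only if no losing model is a convex combination of $r$-central winning models.
\end{lemma}

\begin{proof}
Let $Q$ be the convex hull of the $r$-central winning models. The case $Q=\emptyset$ is trivial. A model in $Q$ is $r$-central and satisfies every linear inequality that is valid for the $r$-central winning models. This proves necessity.

For sufficiency, take $z=\sum_s\beta_sv^s\in Q$. Raising the $i$th coordinate of every $v^s$ to $n_i-r$ shows that $z$ stays in $Q$ when $z_i$ is raised to $n_i-r$, and hence when it is raised to any intermediate value. So an $r$-central model outside $Q$ also lies outside the closed convex set $Q+\R^m_{\ge0}$. It is cut off from this set by a linear inequality, whose coefficients must be non-negative. Take one such inequality for each $r$-central losing model.
\end{proof}

\noindent\textbf{Lightest Coalitions and Chords.}
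\medskip

Let $w\ge0$ be a function on an $n$-element set $C$. Let $\varphi_w(k)$ be the sum of its $k$ smallest values, extended to $[0,n]$ by linear interpolation. This function is convex and non-decreasing. For integers $0\le a<b\le n$, the \emph{chord} $\lambda_w^{a,b}$ is the affine function that agrees with $\varphi_w$ at $a$ and $b$. Then
\begin{equation}\label{chord}
\varphi_w(k)\le\lambda_w^{a,b}(k)\qquad(a\le k\le b).
\end{equation}
For $n>2r$ the slope of $\lambda_w^{r,n-r}$ is the \emph{$r$-trimmed mean} of $w$: the mean of the values that remain after deleting the $r$ smallest and the $r$ largest. For $n=2r$ we define the trimmed mean to be $0$.

If $G=[q_1;w_1]\wedge\cdots\wedge[q_d;w_d]$, we write $\varphi_{ij}$ for the function $\varphi$ of the restriction of $w_j$ to $P_i$. A model wins exactly when all its coalitions win, so
\begin{equation}\label{lightest}
x\text{ is winning}\iff \sum_{i=1}^m\varphi_{ij}(x_i)\ge q_j\ \text{ for all }j\in[d].
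\end{equation}

\noindent\textbf{Three Known Results.}
\medskip

The first is Chernoff's lower tail bound, which holds for sampling without replacement by \citet[Theorem~4]{H63}.

\begin{proposition}\label{chernoff}
Let $u\colon C\to[0,1]$, let $Y$ be a uniformly random $k$-subset of $C$, and let $\mu=k\,u(C)/|C|>0$. Then $\Pr(u(Y)\le\mu-\gamma)\le e^{-\gamma^2/(2\mu)}$ for all $\gamma\ge0$.
\end{proposition}

\begin{proposition}[\citealp{S85,LSV86}]\label{spencer}
There is an absolute constant $\kappa$ such that, for all $u_1,\ldots,u_d\colon C\to[0,1]$ and $p\in[0,1]$, some $Y\subseteq C$ satisfies $|u_j(Y)-p\,u_j(C)|\le\kappa\sqrt d$ for all $j$.
\end{proposition}

Given an integer $0\le k\le n=|C|$, apply this with $p=k/n$ and with the constant function $1$ added to the list. Then add or delete at most $\kappa\sqrt{d+1}$ elements. This gives a set $Y$ with
\begin{equation}\label{exactsize}
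|Y|=k,\qquad u_j(Y)\ge\frac kn\,u_j(C)-3\kappa\sqrt d\quad(j\in[d]).
\end{equation}

\begin{proposition}[{\citealp[Theorem~2]{P01}}]\label{pikhurko}
For every $m$ there is $\delta_m>0$ with the following property. If a simplex in $\R^m$ with integer vertices has an integer point in its relative interior, then it has an integer point all of whose barycentric coordinates are at least $\delta_m$.
\end{proposition}

\section{The Main Results}

\noindent\textbf{Replacing Weights by Trimmed Means.}
\medskip

We shall replace each $\varphi_{ij}$ in \eqref{lightest} by a chord. By \eqref{chord}, central winning models remain winning. To see that losing models remain losing, we need a single subset of each class whose weight reaches the chord in all $d$ games at once. The first step is a reduction to weights between $0$ and $1$.

\begin{lemma}\label{clip}
Let $w\ge0$ be a function on an $n$-element set $C$, and let $0\le a<b\le n$ be integers. There is a function $u\colon C\to[0,1]$ with $n-b\le u(C)\le n-a$ such that, for every $Y\subseteq C$ of size $k\in[a,b]$,
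\[
u(Y)\ge\frac{k-a}{b-a}\bigl(u(C)-(n-b)\bigr)\quad\Longrightarrow\quad w(Y)\ge\lambda_w^{a,b}(k).
\]
\end{lemma}

\begin{proof}
Order $C$ by increasing weight. Let $C^-$ be the first $a$ elements, $C^0$ the next $b-a$, and $C^+$ the last $n-b$. Let $s$ and $t$ be the least and the greatest weight in $C^0$. Put $u=0$ on $C^-$, $u=1$ on $C^+$, and $u=(w-s)/(t-s)$ on $C^0$, reading $0/0$ as $0$. The bounds on $u(C)$ are clear. The function $\bar w=s+(t-s)u$ is at least $w$ on $C^-$, equal to $w$ on $C^0$, and at most $w$ on $C^+$.

Let $p=(k-a)/(b-a)$, and let $z$ take the values $1,p,0$ on $C^-,C^0,C^+$, respectively. Then $z(C)=k$ and $z\cdot w=\lambda_w^{a,b}(k)$. The vector $\mathbf 1_Y-z$ has sum zero, is non-positive on $C^-$ and is non-negative on $C^+$. Therefore
\begin{align*}
w(Y)-\lambda_w^{a,b}(k)&=(\mathbf 1_Y-z)\cdot w\ \ge\ (\mathbf 1_Y-z)\cdot\bar w\\
&=(t-s)\Bigl(u(Y)-p\bigl(u(C)-(n-b)\bigr)\Bigr).\qedhere
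\end{align*}
\end{proof}

\begin{lemma}\label{key}
Let $w_1,\ldots,w_d\ge0$ be functions on a set $C$ of size $n>2r$. Suppose that $r\ge d-1$ or $r^2>2n\ln d$. Then for every integer $k\in[r,n-r]$ there is a $k$-subset $Y\subseteq C$ with $w_j(Y)\ge\lambda_{w_j}^{r,n-r}(k)$ for all $j\in[d]$.
\end{lemma}

\begin{proof}
Put $N=n-2r$ and $p=(k-r)/N$. Let $u_j$ be the function that Lemma~\ref{clip} gives for $w_j$ with $a=r$ and $b=n-r$, and let $T_j=u_j(C)\in[r,n-r]$. It suffices to find a $k$-subset $Y$ with
\begin{equation}\label{goal}
u_j(Y)\ge p\,(T_j-r)\qquad(j\in[d]).
\end{equation}

\emph{Case 1: $r\ge d-1$.} The polytope
\[
\{y\in[0,1]^C\mid y(C)=pn,\ \ u_j\cdot y=pT_j\text{ for }j<d\}
\]
contains the constant vector $p$. Let $y$ be a vertex at which $u_d\cdot y$ is largest. Then $u_j\cdot y\ge pT_j$ for all $j\in[d]$. The polytope is cut out of the cube by $d$ equations, so the number $f$ of coordinates of $y$ strictly between $0$ and $1$ is at most $d$. Note that
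\[
k-pn=r(1-2p).
\]
Let $Y$ consist of $k$ elements with the largest values of $y$. We claim that
\[
\|\mathbf 1_Y-y\|_1\le r.
\]
Let $e$ be the number of coordinates of $y$ equal to $1$. If $k\le e$, then $\mathbf 1_Y\le y$, and if $k\ge e+f$, then $\mathbf 1_Y\ge y$. In both cases the norm is $|k-pn|\le r$. If $e<k<e+f$, the two vectors differ only in the $f$ fractional coordinates. Among these there are some $c\in Y$ and some $c'\notin Y$, which together contribute $1-y(c)+y(c')\le1$. So the norm is at most $f-1\le r$, and the claim holds.

The positive entries of $y-\mathbf 1_Y$ therefore add up to
\[
\tfrac12\bigl(\|\mathbf 1_Y-y\|_1-(k-pn)\bigr)\le\tfrac12\bigl(r-r(1-2p)\bigr)=pr.
\]
As $0\le u_j\le1$, we get $u_j(Y)\ge u_j\cdot y-pr$, which gives \eqref{goal}.

\emph{Case 2: $r^2>2n\ln d$.} Choose $Y$ uniformly at random. Fix $j$, drop it from the notation, and write $T=r+\tau N$ with $\tau\in[0,1]$. We bound the probability that $u(Y)<p\tau N$. Passing from $(Y,u)$ to $(C\setminus Y,1-u)$ changes $(p,\tau)$ to $(1-p,1-\tau)$ and preserves $u(Y)-p\tau N$. So we may assume that $p+\tau\le1$, and then
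\[
\sigma:=p+\tau-2p\tau\ge(p+\tau)/2.
\]
With $\mu=kT/n$ we have
\[
\gamma:=\mu-p\tau N=\frac{r(r+N\sigma)}n,\qquad kT\le\Bigl(\frac{k+T}2\Bigr)^2\le(r+N\sigma)^2.
\]
Hence $\gamma^2/(2\mu)\ge r^2/(2n)>\ln d$. By Proposition~\ref{chernoff}, each of the $d$ inequalities \eqref{goal} fails with probability less than $1/d$. So some $Y$ satisfies all of them.
\end{proof}

We can now prove the main theorem.

\begin{theorem}\label{main}
Let $G=[q_1;w_1]\wedge\cdots\wedge[q_d;w_d]$ and let $r\ge0$ be an integer. Let $I\subseteq[m]$ be such that, for each $i\in I$, we have $n_i\ge2r$ and at least one of the inequalities
\[
r\ge d-1,\qquad r^2>2n_i\ln d
\]
holds. For $i\in I$ let $t_{ij}$ be the $r$-trimmed mean of $w_j$ on $P_i$. Let $w_j'$ equal $t_{ij}$ on $P_i$ for $i\in I$ and equal $w_j$ elsewhere, and put
\[
q_j'=q_j+\sum_{i\in I}\bigl(r\,t_{ij}-\varphi_{ij}(r)\bigr).
\]
Then $[q_1';w_1']\wedge\cdots\wedge[q_d';w_d']$ agrees with $G$ on every coalition $X$ such that $r\le|X\cap P_i|\le n_i-r$ for all $i\in I$.
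\end{theorem}

\begin{proof}
Let $x=x(X)$ and $X_0=X\setminus\bigcup_{i\in I}P_i$. Put $\lambda_{ij}(k)=\varphi_{ij}(r)+(k-r)t_{ij}$. For $n_i>2r$ this is the chord of $\varphi_{ij}$ over $[r,n_i-r]$. The inequality $w_j'(X)\ge q_j'$ is the same as
\begin{equation}\label{new}
w_j(X_0)+\sum_{i\in I}\lambda_{ij}(x_i)\ge q_j.
\end{equation}

Suppose $X$ wins in $G$, and fix $j$. For each $i\in I$ replace $X\cap P_i$ by the $x_i$ players of $P_i$ that are lightest under $w_j$. The model is unchanged, so the new coalition wins and $w_j(X_0)+\sum_{i\in I}\varphi_{ij}(x_i)\ge q_j$. Now \eqref{new} follows from \eqref{chord}.

Conversely, suppose \eqref{new} holds for all $j$. For each $i\in I$ choose $Y_i\subseteq P_i$ of size $x_i$ with $w_j(Y_i)\ge\lambda_{ij}(x_i)$ for all $j$. Lemma~\ref{key} provides it if $n_i>2r$, and any $r$-subset will do if $n_i=2r$. The coalition $X_0\cup\bigcup_{i\in I}Y_i$ meets all $d$ original quotas, so it wins in $G$. It has the same model as $X$, so $X$ wins too.
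\end{proof}

\begin{corollary}\label{cor}
Let $G$ have dimension $d$, and let $n^*$ be the size of its largest class.
\begin{itemize}
\item[(i)] If $r\ge d-1$ or $r^2>2n^*\ln d$, then $\sdim_r(G)\le d$.
\item[(ii)] If a losing model is a convex combination of $r$-central winning models, then
$d\ge\max\{r+2,\ e^{r^2/(2n^*)}\}$.
\end{itemize}
\end{corollary}

\begin{proof}
If some $n_i<2r$, there are no $r$-central coalitions. Otherwise (i) is Theorem~\ref{main} with $I=[m]$. Part (ii) follows from (i) and Lemma~\ref{convex}.
\end{proof}

This says when an argument that considers only equal weights is legitimate. To prove that $\dim(G)>d$, it is enough to rule out $d$ symmetric games, provided that the argument uses only $(d-1)$-central coalitions.
\medskip

\noindent\textbf{Optimality of the Margin.}
\medskip

Suppose a class is divided into $d$ blocks of $d-1$ players. A set of $d-1$ players misses some block, while a set that omits only $d-2$ players meets every block. We use this to break ties in a weighted game. The other classes in the construction serve to exclude all unwanted ties.

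\begin{theorem}\label{sharp}
For every $d\ge2$ there is a complete game $G$ with $\dim(G)=d$ and $\sdim_{d-2}(G)=\infty$.
\end{theorem}

\begin{proof}
Put $r=d-2$ and $N=d(d-1)-2r\ge2$. The players form $2N+1$ disjoint sets, which will turn out to be the equivalence classes:
\begin{itemize}
\item a set $C$ of size $2r+N=d(d-1)$, divided into blocks $U_1,\ldots,U_d$ of size $r+1$;
\item sets $A_1,\ldots,A_N$ of size $2r+2$;
\item sets $B_1,\ldots,B_N$ of size $2r+(r+1)N$.
\end{itemize}
Models are taken with respect to these sets. Let $S$ be the affine space of all points
\[
x_C=r+N\beta_1,\qquad x_{A_i}=r+1+\beta_i-\beta_1,\qquad x_{B_i}=r+(r+1)N\beta_i,
\]
where $\beta\in\R^N$ and $\sum_i\beta_i=1$. Let $v^1,\ldots,v^N$ be the points given by the unit vectors $\beta$. Let $\ell$ be their average, given by $\beta=(1/N,\ldots,1/N)$. These $N+1$ points are $r$-central models.

There are no other models in $S$. Indeed, integrality of $x_C$ and the $x_{A_i}$ makes $N\beta_1$ and all $\beta_i-\beta_1$ integers, so every $N\beta_i$ is an integer. From $x_{B_i}\ge0$ we get $N\beta_i>-1$, hence $\beta_i\ge0$. Non-negative numbers with sum $1$ that are congruent modulo $1$ are either all equal or form a unit vector.

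The sum of all coordinates is a constant $K$ on $S$. Consider the rational vector space of affine functions with rational coefficients that vanish on $S$. For each model outside $S$, the functions that also vanish at this model form a proper subspace. Choose a function outside these finitely many subspaces and close to $\sum_sx_s-K$, and clear denominators. We obtain
\[
g(x)=\sum_sg_sx_s-g_0,
\]
with integer coefficients and all $g_s>0$, whose only zeros among the models are $v^1,\ldots,v^N$ and $\ell$.

For a large integer $M$, let $X$ win in $G_j$ if
\[
M\,g(x(X))+\bigl(N|X\cap U_j|-|X\cap C|+r\bigr)\ge0.
\]
This is a weighted game. Let $G=G_1\wedge\cdots\wedge G_d$. Coalitions with $g>0$ win in $G$, and those with $g<0$ lose. For the others the bracket decides.
\begin{itemize}
\item If $x(X)=v^i$ with $i\ge2$, then $|X\cap C|=r$, and $X$ wins.
\item If $x(X)=v^1$, then $|X\cap C|=r+N$. So $X$ omits only $r$ players of $C$, meets every block, and wins.
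\item If $x(X)=\ell$, then $|X\cap C|=r+1<d$. So $X$ misses some block $U_j$, the $j$th bracket is $-1$, and $X$ loses.
\end{itemize}
In particular, the status of a coalition depends only on its model.

We check completeness. Let $e_s$ denote the unit vectors in the space of models. For $s\ne t$ the vector $\ell+e_s-e_t$ is a model. It is none of the $v^i$, since these differ from $\ell$ in at least $N+1\ge3$ coordinates. Hence $g$ does not vanish there, so $g_s\ne g_t$. If $g_s>g_t$, replacing a player of the $t$th set by one of the $s$th set turns any coalition with $g\ge0$ into a winning one. This applies to all winning coalitions, and also to the losing coalitions with model $\ell$. So the players of the $s$th set are strictly more desirable. Thus $G$ is complete and the $2N+1$ sets are its classes.

The losing model $\ell$ is the average of $r$-central winning models. Lemma~\ref{convex} gives $\sdim_r(G)=\infty$, and Corollary~\ref{cor}(ii) gives $\dim(G)\ge r+2=d$.
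\end{proof}

\noindent\textbf{Games with a Bounded Number of Classes.}
\medskip

In the last example the model $v^1$, the only one with $x_C>r$, has the small coefficient $1/N$ in $\ell$. When the number of classes is bounded, Proposition~\ref{pikhurko} lets us avoid small coefficients.

\begin{theorem}\label{bounded}
\begin{itemize}
\item[(i)] For every $m$ there is a constant $c_m$ such that $\sdim_r(G)$ is finite whenever $G$ has at most $m$ classes and $r\ge c_m\sqrt{\dim(G)}$.
\item[(ii)] If $r\ge2$ is a power of two, there is a complete game $G$ with two classes, $\dim(G)<8r^2$ and $\sdim_r(G)=\infty$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) Let $G=[q_1;w_1]\wedge\cdots\wedge[q_d;w_d]$ with $d=\dim(G)$. Put $\delta=\delta_m$ and $c_m=6\kappa/\delta$, and suppose that $\sdim_r(G)=\infty$. By Lemma~\ref{convex} and Carath\'eodory's theorem, some simplex whose vertices are $r$-central winning models contains a losing model $\ell$. Among all such simplices choose one, $\Delta$, with the fewest integer points. Then $\ell$ lies in the relative interior of $\Delta$.

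Every integer point $v$ of $\Delta$ other than a vertex is losing. Indeed, $\Delta$ is covered by the simplices obtained by putting $v$ in place of one vertex at which $v$ has a positive barycentric coordinate. Each of them has fewer integer points than $\Delta$, and one of them contains $\ell$. If $v$ were winning, this would contradict the choice of $\Delta$. Proposition~\ref{pikhurko} now gives a losing model
\[
x=\sum_s\beta_sv^s,\qquad\sum_s\beta_s=1,\quad\beta_s\ge\delta,
\]
where the $v^s$ are the vertices of $\Delta$.

We claim that each class $P_i$ has a subset $Y_i$ of size $x_i$ with
\begin{equation}\label{mix}
w_j(Y_i)\ge\sum_s\beta_s\varphi_{ij}(v_i^s)\qquad(j\in[d]).
\end{equation}
Write $n=n_i$, $k=x_i$, $a=\min_sv^s_i$ and $b=\max_sv^s_i$. If $a=b$, any $k$-subset will do. Otherwise, by \eqref{chord}, the right-hand side of \eqref{mix} is at most the value at $k$ of the chord of $\varphi_{ij}$ over $[a,b]$. Take the functions $u_j$ of Lemma~\ref{clip} and choose $Y_i$ as in \eqref{exactsize}. It suffices to show that
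\[
\frac{kT}n-\frac{k-a}{b-a}\bigl(T-(n-b)\bigr)\ge3\kappa\sqrt d\qquad\text{for }n-b\le T\le n-a.
\]
The left-hand side is affine in $T$, and its values at the two ends are $k(n-b)/n$ and $a(n-k)/n$. Since all $\beta_s\ge\delta$, we have $k\ge\delta b$ and $n-k\ge\delta(n-a)$. Also $t(n-t)/n\ge r/2$ for $r\le t\le n-r$. So both values are at least $\delta r/2\ge3\kappa\sqrt d$, which proves the claim.

Summing \eqref{mix} over $i$ and applying \eqref{lightest} to each $v^s$, we see that $\bigcup_iY_i$ meets all $d$ quotas. Its model $x$ is losing, a contradiction.

(ii) Let $|P_1|=n=4r^2$ and $|P_2|=2r+2$. Put $s=n/2-r$ and
\[
g(x)=x_1-n/2+s(x_2-r-1).
\]
Since $2s>n/2$, the only models at which $g$ vanishes are $(r,r+2)$, $(n-r,r)$ and their midpoint $(n/2,r+1)$.

Take Sylvester's Hadamard matrix of order $n$, with columns indexed by $P_1$. Let $\mathcal H$ consist of its $n-1$ non-constant rows and their negatives, so that $h(P_1)=0$ for $h\in\mathcal H$. For a large $M$, let $G$ be the intersection of the $2(n-1)<8r^2$ weighted games
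\[
M\,g(x(X))+h(X\cap P_1)+r\ge0\qquad(h\in\mathcal H).
\]
Again the sign of $g$ decides when $g\ne0$. Suppose $g=0$ and let $Y=X\cap P_1$. If $|Y|$ is $r$ or $n-r$, then $|h(Y)|\le r$ for all $h\in\mathcal H$, and $X$ wins. If $|Y|=n/2$, orthogonality shows that the numbers $h(Y)^2$ over the $n-1$ non-constant rows add up to $n|Y|-|Y|^2=nr^2$. So $h(Y)<-r$ for some $h\in\mathcal H$, and $X$ loses.

Thus the status of $X$ depends only on its model. As $s>1$, the argument in the proof of Theorem~\ref{sharp} shows that the players of $P_2$ are strictly more desirable than those of $P_1$. The losing model $(n/2,r+1)$ is the midpoint of two $r$-central winning models, so $\sdim_r(G)=\infty$.
\end{proof}

\section{Equal weights without a margin}

Suppose now that a game has a symmetric representation that is correct on all coalitions. Can unequal weights still shorten it? We give two classes of games for which they cannot, and then a game for which the saving is exponential.
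\medskip

\noindent\textbf{Games with Two Classes.}

\begin{theorem}\label{two}
If $G$ has two classes and $\sdim_r(G)$ is finite, then $\sdim_r(G)\le\dim(G)$. In particular, $\sdim_0(G)$ is either $\dim(G)$ or $\infty$, and $\sdim_r(G)\le\dim(G)$ for all $r\ge c_2\sqrt{\dim(G)}$.
\end{theorem}

\begin{proof}
Let $G=[q_1;w_1]\wedge\cdots\wedge[q_d;w_d]$, and put $F_j(x)=\varphi_{1j}(x_1)+\varphi_{2j}(x_2)$. Let $L_j$ be the set of $r$-central models with $F_j(x)<q_j$. By \eqref{lightest}, the union of the $L_j$ is the set of $r$-central losing models. Let $V$ be the set of $r$-central winning models, which we may assume non-empty, and let $Q=\conv(V)+\R^2_{\ge0}$. As $\sdim_r(G)$ is finite, $Q$ contains no point of any $L_j$.

It suffices to show that $Q\cap\conv(L_j)=\emptyset$ for each $j$. A line separating these two sets has non-negative coefficients, so it defines a symmetric weighted game in which $V$ wins and $L_j$ loses.

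Suppose $z\in Q\cap\conv(L_j)$. Increasing $z_1$ as far as possible within $\conv(L_j)$, we may assume that $z$ lies on a segment $[\ell,\ell']$ with $\ell,\ell'\in L_j$. Neither end dominates the other, since the larger one would lie in $Q$. So let $\ell_1<\ell_1'$ and $\ell_2>\ell_2'$. Take a linear function $f$ with positive coefficients that is constant on the segment, and let $v\in V$ minimise $f$. Then $f(v)\le f(z)$.

If $v_1<\ell_1$, the segment $[v,z]\subseteq Q$ contains a point $y$ with $y_1=\ell_1$ and $f(y)\le f(\ell)$. Then $y\le\ell$ and $\ell\in Q$, which is false. In the same way $v_1>\ell_1'$ is impossible. Hence there is $y\in[\ell,\ell']$ with $y_1=v_1$, and $f(v)\le f(y)$ gives $v\le y$. Since $F_j$ is non-decreasing and convex,
\[
F_j(v)\le F_j(y)\le\max\{F_j(\ell),F_j(\ell')\}<q_j.
\]
This contradicts \eqref{lightest}. The last assertion follows from Theorem~\ref{bounded}(i).
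\end{proof}

\noindent\textbf{Conjunctive Hierarchical Games.}
\medskip

In the \emph{conjunctive hierarchical game} $H$ with thresholds $k_1,\ldots,k_m$, a model $x$ wins if $x_1+\cdots+x_i\ge k_i$ for all $i$. Put $k_0=0$ and $a_i=k_i-k_{i-1}$. We assume that $1\le a_i\le n_i-1$ for all $i$. This means that $H$ has exactly $m$ classes and no veto or dummy players \citep[see][Section~2]{OS17}. O'Dwyer and Slinko proved that $\lceil m/2\rceil\le\dim(H)\le m$, as stated by \cite{FP08}. A refinement of their exchange of players shows that unequal weights never help here.

Call an index $i\in\{2,\ldots,m\}$ \emph{thin} if $a_i=1$ or $a_i=n_i-1$. Let $\nu$ be the largest size of a set of thin indices no two of which are consecutive.

\begin{theorem}\label{conj}
Under these assumptions, $\dim(H)=\sdim_0(H)=m-\nu$.
\end{theorem}

\begin{proof}
Put $s_i=x_1+\cdots+x_i-k_i$ and let $M>|P|$. If $a_i=n_i-1$, then $s_i\le s_{i-1}+1$. Hence the two conditions $s_{i-1}\ge0$, $s_i\ge0$ are equivalent to $Ms_i+s_{i-1}\ge0$. If $a_i=1$, then $s_{i-1}\le s_i+1$, and they are equivalent to $Ms_{i-1}+s_i\ge0$. Merging $\nu$ disjoint pairs of conditions in this way gives $\sdim_0(H)\le m-\nu$.

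For the lower bound, number the players so that $P_1\cup\cdots\cup P_t=[N_t]$. Note that $N_t\ge k_t+1$. The coalitions
\[
Y_i=[k_i-1]\cup(P\setminus[N_i])\qquad(i\in[m])
\]
are losing. Let $i<j$, and suppose that $j\ge i+2$ or that $j$ is not thin. Define three players:
\[
c=k_i,\qquad z=N_j,\qquad y=\begin{cases}N_j-1&\text{if }a_j\ge2,\\ N_{j-1}&\text{if }a_j=1.\end{cases}
\]
Then $c\in Y_j\setminus Y_i$ and $y,z\in Y_i\setminus Y_j$. We claim that both
\[
X=(Y_i\cup\{c\})\setminus\{y,z\}\quad\text{and}\quad X'=(Y_j\setminus\{c\})\cup\{y,z\}
\]
are winning.

For $t\le i$ we have $|X\cap[N_t]|=\min\{N_t,k_i\}\ge k_t$. For $t>i$,
\[
|X\cap[N_t]|=k_t+\sum_{h=i+1}^t(n_h-a_h)-|\{y,z\}\cap[N_t]|.
\]
If $t<j$, the sum is at least $1$ and at most one player is subtracted. If $t\ge j$, the sum is at least $2$ by our assumption on $i$ and $j$. So $X$ wins.

For $t\ge j$ we have $|X'\cap[N_t]|=k_j+N_t-N_j\ge k_t$. For $t<j$ the set $Y_j\setminus\{c\}$ has at least $\min\{N_t-1,k_j-2\}$ players in $[N_t]$. This is at least $k_t$ unless $t=j-1$ and $a_j=1$. In that case it is $k_t-1$, and $y$ supplies the missing player. So $X'$ wins.

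Since $w(X)+w(X')=w(Y_i)+w(Y_j)$ for every $w$, the coalitions $Y_i$ and $Y_j$ cannot lose in the same weighted game of a representation of $H$. (They are incompatible in the sense of \citealp{KN16}.) Assign each $Y_i$ to a game of the representation in which it loses. This partitions $[m]$ into singletons and pairs $\{j-1,j\}$ with $j$ thin. There are at most $\nu$ pairs, so there are at least $m-\nu$ games.
\end{proof}

\noindent\textbf{One Pair of Equivalent Players.}
\medskip

Our last example uses subsets with a prescribed size and sum, in the manner of \cite{GS80}. Constant weight codes were brought into the study of dimension by \cite{OKM16}.

\begin{theorem}\label{twins}
There is $c>0$ such that, for all large $n$, some complete game $G$ with $n+2$ players has exactly one pair of equivalent players and satisfies
\[
\dim(G)=2,\qquad c\,2^n/n^2\le\sdim_0(G)<\infty.
\]
\end{theorem}

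\begin{proof}
Let $K=\lfloor n/2\rfloor$. The sum of a random $K$-subset of $[n]$ has mean $K(n+1)/2$ and variance $K(n-K)(n+1)/12$. By Chebyshev's inequality there is an integer $S=n^2/4+O(n^{3/2})$ such that the family $\mathcal F$ of $K$-subsets with sum $S$ has at least $c\,2^n/n^2$ members.

The players are $1,\ldots,n$ and two twins $u,u'$. Give player $i$ the weight $n^2+i$ and take the quota $q=Kn^2+S+1$. Let the twins have weights $(n,0)$ in $G_1$ and $(0,n)$ in $G_2$, and put $G=G_1\wedge G_2$. In effect one twin contributes nothing and the two together contribute $n$. So the twins are equivalent. The players $n,n-1,\ldots,1$ have decreasing weights in both games and are heavier than the twins, so $G$ is complete. Every member of $\mathcal F$ has weight $q-1$.

We check that no other players are equivalent. The coalition $\{2,\ldots,K+1\}$ wins together with player $1$ and loses together with $u$. To separate $i$ from $i+1$, it suffices to find a member of $\mathcal F$ that contains $i$ but not $i+1$. Let $R=\{1,2,3\}$ if $i\ge4$, and $R=\{n-2,n-1,n\}$ otherwise. Put $E=[n]\setminus(R\cup\{i,i+1\})$. Pass from the $K-2$ smallest to the $K-2$ largest elements of $E$ by repeatedly replacing an element with its successor in $E$. The sum rises from $n^2/8+O(n)$ to $3n^2/8+O(n)$ in steps of at most $3$. So it takes one of the three consecutive values $S-i-\rho$ with $\rho\in R$. Adding $i$ and $\rho$ gives the required set.

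The twins form the only class with more than one player, so $\sdim_0(G)$ is finite by the construction of \citet[Lemma~3.1]{K21}. Namely, for each losing coalition $Z$, give weight $1$ to the twins, $0$ to the players of $Z\cap[n]$ and $3$ to the rest, and take the quota $|Z\cap\{u,u'\}|+1$.

Now let $Y,Z\in\mathcal F$ be distinct. Choose $y\in Y\setminus Z$ and $z\in Z\setminus Y$, and assume without loss of generality that $y<z$. Since $1\le z-y\le n-1$, the coalitions
\[
(Y\setminus\{y\})\cup\{z\}\quad\text{and}\quad(Z\setminus\{z\})\cup\{y,u,u'\}
\]
both win in $G$. If the twins have equal weights, the total weight of these two coalitions equals that of the losing coalitions $Y\cup\{u\}$ and $Z\cup\{u\}$. So in a symmetric representation the coalitions $Y\cup\{u\}$, $Y\in\mathcal F$, must lose in pairwise different games. Hence $\sdim_0(G)\ge|\mathcal F|$. Finally, $\dim(G)\ne1$, since otherwise $\sdim_0(G)=1$ by Corollary~\ref{cor}(i).
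\end{proof}

\section{Conclusion and open questions}

In a game of dimension $d$, unequal weights for equivalent players are needed only for votes in which some class has at most $d-2$ supporters or at most $d-2$ opponents. On all other votes trimmed means do the same work with the same number of weighted games, and this bound cannot be improved. The exceptional votes can nevertheless make equal weights impossible, or exponentially expensive. Two questions remain.
\begin{itemize}
\item For fixed $m\ge3$, Theorem~\ref{bounded} shows that some symmetric representation exists at a margin of order $\sqrt d$. Do $d$ games suffice at such a margin, as they do for two classes?
\item What is the least number of classes in a game with $\dim(G)<\sdim_0(G)<\infty$? By Theorems~\ref{two} and~\ref{twins}, such games exist and have at least three classes.
\end{itemize}

\end{document}
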